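\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE\bf Limits of Linear Control for Markov Jump Linear Systems\\with Uncertain Cluster Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Markov jump linear systems whose matrices are determined by an observed cluster of modes, while the transition probabilities between clusters are uncertain and may vary with the history. A Riccati design of Persiani, Padmanabhan, Ornik and Terra replaces each probability by its upper bound. We show that, suitably tuned, it stabilizes every plant whose optimal mean-square rate over all causal controllers is below $1/\Gamma$, where $\Gamma$ is an explicit function of the transition data. Over plants of arbitrary dimension $n$, this threshold is optimal for every cluster model. It cannot be raised by any cluster-dependent gains, nor by time-invariant linear controllers with boundedly many discrete states and order $o(n)$. For a fixed number of clusters, linear controllers of order $n^{O(1/\varepsilon)}$ come within a factor $1+\varepsilon$ of any positive optimal rate. For two-cluster models arbitrarily close to lumpable, some plants require order $n^{\Omega(\varepsilon^{-1/2}/\log(1/\varepsilon))}$, even for time-varying linear controllers.
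\end{abstract}

\section{Introduction}

When the mode of a Markov jump linear system is measured and its transition matrix is known, coupled Riccati equations give optimal controllers that are linear and static \cite{costa}. Often only a cluster containing the mode is measured. The usual approach keeps the same controller structure and assigns one gain to each cluster \cite{doval} or to each detector output \cite{todorov}.

Unless the chain is \emph{strongly lumpable}, the distribution of the next cluster depends on the hidden mode. Persiani, Padmanabhan, Ornik and Terra \cite{source} treat this dependence as an uncertainty in a min-max problem. They derive a Riccati recursion for cluster-dependent gains and a sufficient test for stability. The recursion weights every transition by its largest possible probability, so the weights can add up to more than one. The authors note that their result may be conservative, and it is natural to ask how much a better design could gain.

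\textbf{Example:} The fault model in \cite{source}, taken from \cite{todorov}, has clusters $A=\{\mathrm{OK},\mathrm{UF}\}$ and $B=\{\mathrm{DF}\}$. The probabilities of moving to $(A,B)$ are $(1,0)$ from OK, $(0.9,0.1)$ from UF and $(1,0)$ from DF. In cluster $A$ the recursion uses the weights $(1,0.1)$, which no mode produces. We will see that, when the system matrices depend only on the cluster, these weights give the best worst-case guarantee available to any choice of gains.

Sharper tools for uncertain transitions exist. For time-inhomogeneous chains there are exact stability criteria \cite{lutz,lun} and designs based on families of Riccati equations \cite{lunlq}. History-dependent uncertainty is treated in risk-averse control \cite{sopasakis}. When the system matrices switch arbitrarily, examples show that nonlinear feedback can succeed where linear feedback fails \cite{blanchini,savorgnan}, and static nonlinear feedback is as capable as feedback with memory \cite{lima}. A related gap is known for affine policies in two-stage optimization \cite{bertsimas}. To our knowledge, neither the worst-case loss of linear control due to uncertain \emph{probabilities} nor the controller order needed to remove it has been determined.

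We address both questions for plants whose matrices depend only on the cluster. We compute the worst-case loss $\Gamma$ of cluster-dependent gains for every cluster model, and show that the design of \cite{source} already has this guarantee. Bounded discrete memory and $o(n)$ controller states do not improve it for time-invariant controllers. Polynomial order reduces the loss to $1+\varepsilon$, but we prove that the degree of the polynomial must grow as $\varepsilon\to0$, even for two clusters and arbitrarily small uncertainty.

Section~\ref{sec:problem} defines the rates being compared, and Section~\ref{sec:aux} gives two lemmas. Section~\ref{sec:opt} determines the worst-case loss, Section~\ref{sec:order} studies controller order, and Section~\ref{sec:ex} returns to the example. Proofs are in the appendices.

\textbf{Notation and Properties}: We write $\norm{\cdot}$ for the Euclidean norm, $\norm{x}_Q^2=x^TQx$, $\sr$ for the spectral radius and $e_j$ for the canonical basis vectors. Besides Perron--Frobenius theory, we use the following facts.

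(F1) Minimax theorem: For a real matrix $Z$, either $Zy>0$ for some $y\ge0$, or $z^TZ\le0$ for some probability vector $z$.

(F2) If $N\ge2$ is a power of two, the normalized Sylvester--Hadamard matrix $H\in\R^{N\times N}$ is symmetric, has entries $\pm N^{-1/2}$, and satisfies $H^2=I$ and $\tr H=0$.

(F3) Auerbach's lemma \cite{lt}: Every norm $|\cdot|$ on $\R^n$ has a basis of unit vectors $b_i$ such that $|c_j|\le|\sum_ic_ib_i|$ for all $c$ and $j$.

(F4) V.~A.~Markov's coefficient bound \cite{natanson}: If a real polynomial has degree at most $a$ and modulus at most $1$ on $[-t,t]$, its coefficient of degree $D$ has modulus at most $(a/t)^D/D!$.

(F5) In any orthonormal basis, the absolute values of the diagonal entries of a matrix of rank at most $m$ sum to at most $\sqrt m$ times its Frobenius norm.

\section{Problem Statement}\label{sec:problem}

\subsection{Dynamics and Cluster Transitions}

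A finite set of modes is partitioned into clusters $L_1,\dots,L_h$, with $h\ge2$. From mode $i\in L_l$, the next cluster is $d$ with probability $q^{(i)}_{ld}$. We call this collection of rows a \emph{cluster model} and put
\[
\hat q_{ld}=\max_{i\in L_l}q^{(i)}_{ld},\qquad \hat{\mathbb L}=[\hat q_{ld}].
\]
Let $\mathcal Q_l$ be the convex hull of the rows belonging to $L_l$, and let $l_k$ be the cluster at time $k$. A law of $\{l_k\}$ is \emph{admissible} if the distribution of $l_{k+1}$ given $l_0,\dots,l_k$ always lies in $\mathcal Q_{l_k}$. Every Markov chain with these rows induces an admissible law. The stagewise maximization in \cite[(12)]{source} likewise lets the row depend on the history.

A \emph{plant} of dimension $n$, with any number of inputs, is a system
\begin{equation}\label{eq:plant}
x_{k+1}=A_{l_k}x_k+B_{l_k}u_k,\qquad x_k\in\R^n .
\end{equation}
Thus only the probabilities are uncertain. In \cite{source} the matrices may also differ within a cluster. Our lower bounds remain valid in that larger class, while our upper bounds assume \eqref{eq:plant}.

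\subsection{Rates and Controllers}

A \emph{causal controller} $\pi$ chooses $u_k$ as an arbitrary function of $x_0,l_0,\dots,l_k$. These data determine all past states.

\begin{definition}
The \emph{mean-square rate} of $\pi$ is
\[
\rho(\pi)=\sup_{x_0,l_0}\limsup_{k\to\infty}\Big(\sup\E\{\norm{x_k}^2+\norm{u_k}^2\}\Big)^{1/k},
\]
where the inner supremum is over admissible laws. The \emph{optimal rate} is $\rho_\star=\inf_\pi\rho(\pi)$. We say that $\pi$ \emph{stabilizes} the plant if $\rho(\pi)<1$.
\end{definition}

A \emph{linear controller} with $M$ discrete states and order $\nu$ has the form
\begin{equation}\label{eq:ctrl}
\sigma_{k+1}=f(\sigma_k,l_k),\qquad
\begin{bmatrix}u_k\\ \xi_{k+1}\end{bmatrix}=\mathcal K_{\sigma_k,l_k}\begin{bmatrix}x_k\\ \xi_k\end{bmatrix},
\end{equation}
with $\sigma_k\in\{1,\dots,M\}$, $\xi_k\in\R^\nu$, $\sigma_0=1$ and $\xi_0=0$. Let $\rho_{M,\nu}$ be the infimum of the rates of these time-invariant controllers. Cluster-dependent gains are the case $M=1$, $\nu=0$. Larger $M$ covers periodic gains and gains scheduled on a finite window of past clusters. A \emph{time-varying} linear controller lets $f$ and $\mathcal K$ depend on $k$ as well.

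Multiplying all $A_l,B_l$ by $t>0$ multiplies both $\rho_\star$ and $\rho_{M,\nu}$ by $t^2$. We therefore study their ratio.

\section{Auxiliary Lemmas}\label{sec:aux}

With $y$ ranging over positive vectors indexed by the modes, define
\begin{equation}\label{eq:Gamma}
\Gamma=\inf_{y>0}\ \max_{l,d:\ \hat q_{ld}>0}\ \frac{\hat q_{ld}\sum_{j\in L_d}y_j}{\sum_{i\in L_l}y_i\,q^{(i)}_{ld}} .
\end{equation}
This constant can be approximated by bisection over linear programs. The following lemma gives a certificate on each side of it. Both lemmas of this section are proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:dual}
(i) If $\gamma>\Gamma$, there are rows $\tilde q_l\in\mathcal Q_l$ and numbers $\phi_l>0$ such that $\hat q_{ld}\phi_d\le\gamma\phi_l\tilde q_{ld}$ for all $l,d$.

(ii) If $0<\gamma<\Gamma$, there are $v_{ld}\ge0$ such that
\begin{equation}\label{eq:v}
\sum_dq_dv_{ld}\le1\quad\text{for all }l\text{ and }q\in\mathcal Q_l,
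\end{equation}
and $\gamma$ is an eigenvalue of the matrix $[\hat q_{ld}v_{ld}]$.
\end{lemma}

\begin{remark}\label{rem:Gamma}
Summing (i) over $d$ gives $\Gamma\ge\sr\hat{\mathbb L}\ge1$. Under strong lumpability the rows within each cluster coincide, and $y_i=1/|L_l|$ gives $\Gamma=1$. Otherwise some row sum of $\hat{\mathbb L}$ exceeds one. Hence, for irreducible $\hat{\mathbb L}$, we have $\Gamma=1$ exactly when the model is strongly lumpable.
\end{remark}

The second lemma extends to systems with internal states the trace argument that Sobczyk \cite{sobczyk} used to bound norms of projections. For a word $J=j_1\cdots j_t$, write $\Phi_J=\Phi_{j_t}\cdots\Phi_{j_1}$.

\begin{lemma}\label{lem:trace}
Let $\mathcal O:\mathcal V\to\mathcal X$ be a linear map of finite-dimensional real spaces with $\dim\ker\mathcal O\le\nu$. Let $\mathcal V_0$ be a subspace with $\mathcal O\mathcal V_0=\mathcal X$. Suppose that linear maps $\Phi_1,\dots,\Phi_N$ on $\mathcal V$ satisfy $\operatorname{rank}(\mathcal O\Phi_j)\le r$ and $\sum_j\mathcal O\Phi_j=g\mathcal O$, where $r\ge1$ and $g>0$. Then
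\[
\limsup_{t\to\infty}\max_{|J|=t}\norm{\mathcal O\Phi_J|_{\mathcal V_0}}^{1/t}\ge\frac{g\dim\mathcal X}{N(r+2\nu)} .
\]
\end{lemma}

\section{Optimality of Robust Recursive Regulation}\label{sec:opt}

\subsection{A Guarantee for the Riccati Design}

We recall the design of \cite{source}. The matrices $F$ and $G$ stack the state and input matrices of all modes, and $C_i$ selects the block of mode $i$. The selectors of cluster $l$ are enclosed in a set $\bar C_l+M_{C_l}\Delta E_{C_l}$, where $M_{C_l}\ne0$ and $\Delta$ ranges over contractions. The probabilities are enclosed in intervals $\bar q_{ld}\pm\alpha_{ld}$. We call the enclosures \emph{tight} if
\[
\bar q_{ld}+\alpha_{ld}=\hat q_{ld},\quad \bar C_l[F\ G]=[A_l\ B_l],\quad E_{C_l}[F\ G]=0 .
\]
For \eqref{eq:plant} this is achieved by taking the shortest intervals, letting $\bar C_l$ be the average of the $C_i$ over $L_l$, and letting $E_{C_l}$ stack the differences $C_i-\bar C_l$.

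Fix $Q_l,R_l,S_l\succ0$, $\beta>1$ and $\mu_2>0$, and put
\begin{align*}
c_l(x,u)&=\norm{x}^2_{Q_l}+\norm{u}^2_{R_l}+\norm{Fx+Gu}^2_{S_l},\\
\lambda_l&=\beta\mu_2\norm{M_{C_l}^TM_{C_l}},\\
W_l&=(\mu_2^{-1}I-\lambda_l^{-1}M_{C_l}M_{C_l}^T)^{-1}.
\end{align*}
With tight enclosures, the recursion \cite[(26)--(29)]{source} started from $P_{l,0}=0$ becomes
\begin{equation}\label{eq:ric}
\begin{aligned}
\norm{x}^2_{P_{l,k+1}}&=\min_u\big\{c_l(x,u)+\norm{A_lx+B_lu}^2_{\tilde\Psi_{l,k}}\big\},\\
\tilde\Psi_{l,k}&=\Psi_{l,k}-\Psi_{l,k}(\Psi_{l,k}+W_l)^{-1}\Psi_{l,k},
\end{aligned}
\end{equation}
where $\Psi_{l,k}=\sum_d\hat q_{ld}P_{d,k}$. The iterates always converge \cite[Prop.~V.1]{source}. Denote the limits by $P_l,\Psi_l,\tilde\Psi_l$, and the limiting minimizer by $u=K_lx$. The stability test of \cite[Thm.~V.3]{source} is
\begin{equation}\label{eq:test}
\lambda_l>\norm{M_{C_l}^T\Psi_lM_{C_l}},\qquad S_l\succeq\bar C_l^T(\Psi_l^C-\tilde\Psi_l)\bar C_l,
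\end{equation}
where $\Psi_l^C=\Psi_l+\Psi_lM_{C_l}(\lambda_lI-M_{C_l}^T\Psi_lM_{C_l})^{-1}M_{C_l}^T\Psi_l$. The next theorem says when this test is certain to succeed. The results of this section are proved in Appendix~\ref{app:B}.

\begin{theorem}\label{thm:upper}
Consider a plant \eqref{eq:plant} with $\rho_\star<1/\Gamma$. Fix tight enclosures, the weights and $\beta$. For all sufficiently large $\mu_2$, the test \eqref{eq:test} holds and the gains $K_l$ stabilize the plant. Consequently, $\rho_{1,0}\le\Gamma\rho_\star$ for every plant \eqref{eq:plant}.
\end{theorem}

\subsection{A Matching Lower Bound}

The following bound concerns the true closed-loop rate. It therefore applies regardless of how a controller is designed or certified.

\begin{theorem}\label{thm:lower}
Fix a cluster model, a number $\gamma<\Gamma$ and an integer $M\ge1$. There is an integer $n_0$ such that, for every positive multiple $n$ of $n_0$, some plant of dimension $n$ has the following properties.
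\begin{enumerate}
\item A globally Lipschitz static feedback, which does not use the cluster, has rate at most $1$.
\item Every time-invariant linear controller \eqref{eq:ctrl} with $M$ discrete states and order at most $n/n_0$ has rate at least $\gamma$.
\end{enumerate}
\end{theorem}

The plant stores a vector, and the next several clusters select one of its coordinates. The nonlinear feedback gives all coordinates the same magnitude, so that no selection is worse than another. A linear controller of low order must leave large coordinates along some cluster path. That path can be given probability $\prod_k\hat q_{l_kl_{k+1}}$, which is exactly the weight it has in \eqref{eq:ric}.

\begin{corollary}\label{cor}
For every cluster model, every fixed $M$ and every order bound $\nu(n)=o(n)$,
\[
\sup\frac{\rho_{M,\nu(n)}}{\rho_\star}=\Gamma,
\]
where the supremum is over plants \eqref{eq:plant} of all dimensions with $\rho_\star>0$. For these controllers, the threshold $1/\Gamma$ in Theorem~\ref{thm:upper} cannot be raised.
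\end{corollary}

\begin{remark}\label{rem:chain}
Against given cluster-dependent gains and for $n=n_0$, the rate $\gamma$ is already reached by one finite, time-homogeneous Markov chain whose cluster rows are among those of the model.
\end{remark}

\section{Controller Order}\label{sec:order}

We now ask how large a linear controller must be to approach $\rho_\star$. Both theorems are proved in Appendix~\ref{app:C}.

\subsection{Sufficient Order}

The upper bound spreads a loss that is polynomial in $n$ over many steps, a device familiar from approximations of the joint spectral radius \cite{blondel}. The realization follows the pattern of system level synthesis \cite{sls}.

\begin{theorem}\label{thm:poly}
For every plant \eqref{eq:plant}, every $\eta>\rho_\star$ and every integer $\tau\ge1$, some controller \eqref{eq:ctrl} with $M=1$ and order at most $nh^\tau$ has rate at most $n^{2/\tau}\eta$.
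\end{theorem}

For fixed $h$, $n\ge2$ and $\rho_\star>0$, order $n^{O(1/\varepsilon)}$ therefore achieves the rate $(1+\varepsilon)\rho_\star$.

\subsection{Necessary Order}

Consider two clusters, each containing two modes with rows
\begin{equation}\label{eq:sym}
(\tfrac12+\alpha,\tfrac12-\alpha),\quad(\tfrac12-\alpha,\tfrac12+\alpha),\qquad0<\alpha\le\tfrac14 .
\end{equation}
Here $\Gamma=1+2\alpha$. At $\alpha=0$, static gains would approach the optimal rate. For every $\alpha>0$, no fixed polynomial order does so on all plants.

\begin{theorem}\label{thm:order}
Fix the model \eqref{eq:sym} and an odd integer $b\ge3$, and let $\chi=\alpha\sqrt b/(10\log_2b)$. There are plants of arbitrarily large dimension $n$ with $\rho_\star\le1$ for which every linear controller, possibly time-varying, with
\[
M(n+\nu)\le n^{\chi}
\]
has rate at least $2^{1/b}$.
\end{theorem}

Let $b$ be the largest odd integer with $2^{1/b}>1+\varepsilon$. For fixed $\alpha$ and $M$ and small $\varepsilon$, the rate $(1+\varepsilon)\rho_\star$ then requires order $n^{\Omega(\varepsilon^{-1/2}/\log(1/\varepsilon))}$ on these plants.

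In this construction the plant fixes some Fourier coefficients of its output, viewed as a function of the future clusters. A product of majority functions has these coefficients and stays bounded. For a small linear controller, the output is a low-rank matrix indexed by past and future clusters, and a slight bias in the transitions makes it large. The passage from low rank to a bounded polynomial adapts the trace norm method of Razborov \cite{razborov}. Biased product measures play a similar role in \cite{mela}, and related rank bounds in Banach spaces appear in \cite{fjs}.

\section{Example Revisited}\label{sec:ex}

For the fault model,
\[
\hat{\mathbb L}=\begin{bmatrix}1&0.1\\1&0\end{bmatrix},\qquad
\gamma_0=\sr\hat{\mathbb L}=\frac{1+\sqrt{1.4}}2\approx1.0916 .
\]
Since $\gamma_0^2=\gamma_0+0.1$, the vector $(y_{\rm OK},y_{\rm UF},y_{\rm DF})=(\gamma_0^2-1,1,\gamma_0)$ makes all three ratios in \eqref{eq:Gamma} equal to $\gamma_0$. By Remark~\ref{rem:Gamma}, $\Gamma=\gamma_0$. The tuned design of \cite{source} thus stabilizes every plant \eqref{eq:plant} with $\rho_\star\le0.916$. Some plant with $\rho_\star\le0.917$ has no stabilizing cluster-dependent gains at all.

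The aircraft in \cite{source} has different matrices in modes OK and UF, so Theorem~\ref{thm:upper} does not cover it. In that generality the test \eqref{eq:test} has no such guarantee. To see this, take $n=2$, zero input matrices, and
\[
A_{\rm OK}=2e_2e_1^T,\qquad A_{\rm UF}=0,\qquad A_{\rm DF}=2e_1e_2^T .
\]
Both OK and DF are always followed by OK or UF, so $x_3=0$ on every possible mode sequence. The relaxed model \cite[(17)]{source}, however, allows the matrix of OK together with the row of UF. From $x_0=e_1$, the path $A,B,A,B,\dots$ then gives $\E\{\norm{x_{2k}}^2\}\ge1.6^k$. The test implies stability of the relaxed model \cite[Thm.~V.3]{source}, so it fails for every tuning.

\section{Conclusion}

When the cluster determines the dynamics and the transition rows may vary with the history, the tuned recursion of \cite{source} has the best worst-case guarantee among cluster-dependent gains. Time-invariant linear controllers with bounded discrete memory and sublinear order do no better. Approaching the optimal rate takes polynomial order, and for the model \eqref{eq:sym} the degree must be unbounded.

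Our lower bounds use plants with many states and inputs, and particular plants may admit much better gains. We have not determined the exact loss for arbitrary time-varying gains or for controllers of order $n$. The gap between the exponents $\varepsilon^{-1/2}/\log(1/\varepsilon)$ and $\varepsilon^{-1}$ also remains open.

\appendices

\section{}\label{app:A}

\subsection{Proof of Lemma \ref{lem:dual}}

(i) Choose $y>0$ for which all ratios in \eqref{eq:Gamma} are at most $\gamma$. Put $\phi_l=\sum_{i\in L_l}y_i$ and $\tilde q_{ld}=\sum_{i\in L_l}y_iq^{(i)}_{ld}/\phi_l$.

(ii) No $y\ge0$ satisfies
\[
\gamma\sum_{i\in L_l}y_iq^{(i)}_{ld}-\hat q_{ld}\sum_{j\in L_d}y_j>0\quad\text{whenever }\hat q_{ld}>0,
\]
because a small positive perturbation of it would give $\Gamma\le\gamma$. By (F1), there is a probability vector $(z_{ld})$, supported on the pairs with $\hat q_{ld}>0$, such that
\[
\gamma\sum_dq^{(i)}_{ld}z_{ld}\le\psi_l:=\sum_{l'}\hat q_{l'l}z_{l'l}\qquad(i\in L_l).
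\]
Here $\psi\ne0$, and $\psi_l=0$ forces $z_{ld}=0$ for all $d$. Put $v_{ld}=\gamma z_{ld}/\psi_l$ if $\psi_l>0$, and $v_{ld}=0$ otherwise. Then \eqref{eq:v} holds, and $\sum_l\psi_l\hat q_{ld}v_{ld}=\gamma\psi_d$ for all $d$.

\subsection{Proof of Lemma \ref{lem:trace}}

Let $\kappa$ be the upper limit in the statement. Restrict the maps to their smallest common invariant subspace containing $\mathcal V_0$. Then factor out their largest common invariant subspace contained in $\ker\mathcal O$. These operations preserve $\kappa$ and the hypotheses.

Now finitely many subspaces $\Phi_J\mathcal V_0$ span $\mathcal V$, and finitely many maps $\mathcal O\Phi_J$ have trivial common kernel. Hence $\limsup_t\max_{|J|=t}\norm{\Phi_J}^{1/t}\le\kappa$. It follows that $\sr\Phi_j\le\kappa$ and that $\Sigma=\sum_j\Phi_j$ has $\sr\Sigma\le N\kappa$.

Each $\Phi_j$ has rank at most $r+\nu$, so $\tr\Sigma\le N(r+\nu)\kappa$. On the other hand, $\Sigma$ preserves $\ker\mathcal O$ and induces $gI$ on the quotient, so $\tr\Sigma\ge g\dim\mathcal X-\nu N\kappa$. Comparing the two bounds proves the lemma.

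\section{}\label{app:B}

\subsection{Proof of Theorem \ref{thm:upper}}

Choose $\gamma>\Gamma$ and a controller $\pi$ with $\gamma\rho(\pi)<1$. For a function $Z\ge0$ of $l_0,\dots,l_k$, put
\[
\hat\E_kZ=\sum_{l_1,\dots,l_k}Z\prod_{t<k}\hat q_{l_tl_{t+1}} .
\]
Multiplying the inequalities of Lemma~\ref{lem:dual}(i) along a path gives $\hat\E_kZ\le C\gamma^k\tilde\E Z$. Here $C=\max_{l,d}\phi_l/\phi_d$, and $\tilde\E$ refers to the admissible Markov law with rows $\tilde q_l$.

Since $\tilde\Psi_{l,k}\preceq\Psi_{l,k}$, induction in \eqref{eq:ric} shows that, under any causal controller,
\[
\norm{x_0}^2_{P_{l_0,k}}\le\sum_{t<k}\hat\E_t\,c_{l_t}(x_t,u_t).
\]
Under $\pi$ this series converges, and it does not involve $\mu_2$. Taking $x_0=e_1,\dots,e_n$ bounds $P_l$ and $\Psi_l$ independently of $\mu_2$.

We have $W_l\succeq\mu_2I$, and $\lambda_l$ is proportional to $\mu_2$. Hence $\Psi_l-\tilde\Psi_l$ and $\Psi_l^C-\Psi_l$ are $O(1/\mu_2)$, and \eqref{eq:test} holds for large $\mu_2$.

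Let $x_+=(A_l+B_lK_l)x=\bar C_l(F+GK_l)x$. Since $\Psi_l^C\succeq\Psi_l$, the test and the limit of \eqref{eq:ric} give
\[
\norm{x}^2_{P_l}\ge\norm{x}^2_{Q_l}+\sum_d\hat q_{ld}\norm{x_+}^2_{P_d}.
\]
Thus $\E\{\norm{x_k}^2_{P_{l_k}}\}$ decays geometrically, uniformly over admissible laws, and the gains stabilize the plant. The last assertion follows by scaling.

\subsection{Proof of Theorem \ref{thm:lower}}

For $\gamma\le1$ the plant $x_{k+1}=x_k$ suffices. Otherwise fix $1<\gamma<\gamma_1<\gamma_2<\Gamma$, and take $v$ from Lemma~\ref{lem:dual}(ii) for $\gamma_2$. We choose a set of cluster words in (1) and build the plant in (2). The nonlinear feedback is analyzed in (3), and linear controllers in (4)--(6).

\textbf{(1) Codewords.} The matrix $[\hat q_{ld}v_{ld}]$ has an irreducible principal submatrix of spectral radius at least $\gamma_2$. Let $\mathcal G$ be its directed graph. All entries are at most one by \eqref{eq:v}, so $\mathcal G$ is not a single cycle. A shortest cycle of $\mathcal G$ therefore misses some vertex $o$, since any further edge on a cycle through all vertices creates a shorter cycle.

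We write a closed walk at $o$ as the word of its vertices, omitting the final $o$. By irreducibility, the total weight of such walks of length $T$ grows, along a subsequence, at exponential rate at least $\gamma_2$. Sort the walks by how often they use each edge, which gives at most $(T+1)^{h^2}$ groups. Keep the heaviest group and reduce its size to a power of two, losing at most half of it. For a suitable $T$, this yields a set $\mathcal W$ of walks with a common product $p$ of the $\hat q_{ld}$ and a common product $\bar v$ of the $v_{ld}$, such that
\begin{equation}\label{eq:W}
|\mathcal W|\,p\,\bar v\ge\gamma_1^T .
\end{equation}
Since $p\bar v\le1$, we have $|\mathcal W|\ge2$.

For a large integer $D$, put $\ell=DT$ and $N=|\mathcal W|^D$. Let $\omega_1,\dots,\omega_N$ be the concatenations of $D$ words of $\mathcal W$. The \emph{codewords} are the words $\omega_jo$, with positions $0,\dots,\ell$. A codeword begins and ends with $o$, and any $T$ consecutive letters of it contain $o$.

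Using the cycle that misses $o$, fix also a closed walk $\mathsf m$ consisting of $o$ followed by at least $T$ letters, all different from $o$. We call these letters the \emph{interior} of $\mathsf m$.

\textbf{(2) The plant.} Let $\ell_0>hM+2|\mathsf m|$ be a constant, independent of $D$, to be fixed in (4). Let $\Lambda$ be the least multiple of $(hM)!$ with $\Lambda\ge\ell+\ell_0$. Then $\Lambda-\ell$ is bounded as $D\to\infty$, and we may assume $\Lambda\le2\ell$ and $N\ge16$.

Take $H$ from (F2). The projection $\Pi=(I+H)/2$ has rank $N/2$, and $\Pi(I-H)=0$. Put $g=(N\bar v^D)^{1/2}$, $n_0=N\Lambda$ and $r=n/n_0$. Let $E^t_l$ be the diagonal matrix whose $j$th entry is $1$ if codeword $j$ has letter $l$ in position $t$, and $0$ otherwise.

The state consists of blocks $X^0,\dots,X^{\Lambda-1}\in\R^{N\times r}$, and the input is $U\in\R^{N\times r}$. With $X^\Lambda$ identified with $X^0$, the update in cluster $l$ is
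\begin{align*}
X^1_+&=E^0_l\big(X^0+(I-H)U\big),\\
X^{t+1}_+&=E^t_lX^t&&(1\le t<\ell),\\
X^{\ell+1}_+&=g\Pi E^\ell_lX^\ell,\\
X^{t+1}_+&=X^t&&(\ell<t<\Lambda).
\end{align*}
If $l_k\cdots l_{k+\ell}$ is codeword $j$, then
\begin{equation}\label{eq:round}
X^0_{k+\Lambda}=g\,\Pi e_je_j^T\big(X^0_k+(I-H)U_k\big).
\end{equation}
If it is not a codeword, then $X^0_{k+\Lambda}=0$.

\textbf{(3) The nonlinear feedback.} For each column $x$ of $X^0$, define the corresponding column $u$ of $U$ by
\[
u_i=-\frac{\sgn(x_i)\max\{2|x_i|-\norm{x}_\infty,0\}}{1+H_{ii}} .
\]
This map is globally Lipschitz and vanishes at zero.

Suppose $x=\zeta\Pi e_j$. Then $|x_j|\ge3|\zeta|/8$ and $|x_i|\le|\zeta|/8$ for $i\ne j$. Hence $u=-\zeta e_j/2$ and $x+(I-H)u=\zeta He_j$, whose entries all have modulus $|\zeta|/\sqrt N$.

By \eqref{eq:round}, every column of $X^0_k$ has this form for $k\ge\Lambda$. Its coefficient $\zeta_k$ satisfies $\zeta_{k+\Lambda}^2=\bar v^D\zeta_k^2$ if a codeword starts at time $k$, and $\zeta_{k+\Lambda}=0$ otherwise. In both cases
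\[
\zeta_{k+\Lambda}^2\le\zeta_k^2\prod_{t=k}^{k+\ell-1}v_{l_tl_{t+1}} .
\]
By \eqref{eq:v}, $\E\{\zeta^2_{k+\Lambda}\}\le\E\{\zeta_k^2\}$ under every admissible law. Moreover, $X^t_k$ is bounded by a constant times $\norm{X^0_{k-t}}$ for $k\ge t$. All second moments are therefore uniformly bounded, which proves the first assertion.

\textbf{(4) Resetting the discrete state.} Fix a controller \eqref{eq:ctrl} with $\nu\le r$. Form the graph with edges $(l,\sigma)\to(d,f(\sigma,l))$, where $l\to d$ is an edge of $\mathcal G$. From $(o,1)$, a walk $\mathsf c_0$ of length at most $hM$ reaches a vertex $(o,\sigma')$ in a strongly connected component that has no exit. Let $\mathsf m$ lead from there to $(o,\sigma^*)$.

The walk $\mathsf m\omega_j\mathsf m$ from $(o,\sigma')$ can be closed in at most $hM$ further steps. The period of the component divides the length of this closed walk. It also divides $\Lambda$, being at most $hM$. All sufficiently large multiples of the period are lengths of closed walks at $(o,\sigma')$. There are finitely many maps $f$, so one choice of $\ell_0$ lets us pad the walk to length exactly $\Lambda$ for all $f$, $j$ and $D$.

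We obtain closed walks $\mathsf c_j$ at $o$ such that the word
\[
\omega_j\,\mathsf m\,\mathsf c_j\,\mathsf m
\]
has length $\Lambda$ and leads from $(o,\sigma^*)$ to itself. We call it \emph{round $j$}. It begins with codeword $j$.

\textbf{(5) Clearing the other blocks.} We claim that only $X^0$ can be nonzero after a round. Any other block entered the chain at a position $t\in\{1,\dots,\Lambda-1\}$ of that round. It survives only if positions $t$ to $\min\{t+\ell,\Lambda-1\}$ spell a prefix of a codeword.

If $t\le\ell$, this stretch either contains the interior of the first $\mathsf m$, or is a full codeword ending in that interior. If $t>\ell$, it runs to the end of the round because $\Lambda\le2\ell$. It must start with $o$, so it contains the interior of the second $\mathsf m$. Each case contradicts the properties of codewords in (1).

\textbf{(6) The rate.} Let $\mathcal X$ be the space of $N\times r$ matrices with columns in the range of $\Pi$, so that $\dim\mathcal X=Nr/2$. Let $\mathcal V=\mathcal X\oplus\R^\nu$, and let $\mathcal O$ be the projection onto $\mathcal X$. By (4) and (5), round $j$ acts on $(X^0,\xi)$ as a linear map $\Phi_j$ of $\mathcal V$.

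The first input of a round is computed with $\mathcal K_{\sigma^*,o}$ and does not depend on $j$. Thus \eqref{eq:round} and $\Pi(I-H)=0$ give
\[
\operatorname{rank}(\mathcal O\Phi_j)\le r,\qquad\sum_j\mathcal O\Phi_j=g\mathcal O .
\]

Begin the cluster path with $\mathsf c_0\mathsf m$, of length $k_0<\Lambda-\ell$. Let the initial state have an arbitrary element of $\mathcal X$ in block $\Lambda-k_0$ and zeros elsewhere. At time $k_0$ this element is in block $0$, and the other blocks vanish as in the case $t>\ell$ of (5). The resulting pairs $(X^0,\xi)$ form a subspace $\mathcal V_0$ with $\mathcal O\mathcal V_0=\mathcal X$.

Lemma~\ref{lem:trace} now gives a growth rate of at least $gr/(2r+4\nu)\ge g/6$ per round. The upper limit in the lemma is attained by one vector of a basis of $\mathcal V_0$, and hence by one initial state.

Any prescribed finite path has probability $\prod_k\hat q_{l_kl_{k+1}}$ under some admissible law. If $q_0$ is the smallest positive $\hat q_{ld}$, each round contributes at least $p^Dq_0^{\Lambda-\ell}$ to this product. By \eqref{eq:W}, the rate $\rho$ of the controller satisfies
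\[
\rho^\Lambda\ge p^Dq_0^{\Lambda-\ell}\,\frac{g^2}{36}\ge\frac{q_0^{\Lambda-\ell}}{36}\,\gamma_1^{\ell}.
\]
Since $\Lambda-\ell$ is bounded, the right side exceeds $\gamma^\Lambda$ for large $D$. This choice of $D$ is independent of $r$ and of the controller, which proves the second assertion.

\subsection{Proof of Corollary \ref{cor} and Remark \ref{rem:chain}}

Theorem~\ref{thm:upper} bounds the ratio by $\Gamma$. For $0<\gamma<\Gamma$, take $n$ in Theorem~\ref{thm:lower} so large that $\nu(n)\le n/n_0$. That plant has $\gamma/\Gamma\le\rho_\star\le1$ and $\rho_{M,\nu(n)}\ge\gamma$. After scaling by $\gamma^{-1/2}$, it has $\rho_\star\le1/\gamma$ and no controller of the class stabilizes it.

For the remark we have $M=r=1$ and $\nu=0$. The maps $\Phi_j$ have rank at most one, and their traces sum to $gN/2$. One of them therefore has a real eigenvalue of at least $g/2$, and repeating its round gives the bound in (6). The rows that favor this path are periodic in time. With these rows, the pair $(l_k,\,k\bmod\Lambda)$ is the required Markov chain.

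\section{}\label{app:C}

\subsection{Proof of Theorem \ref{thm:poly}}

A \emph{plan} $\mathbf u$ assigns an input to each finite cluster history. For the initial condition $(x,l)$, define
\[
J_l(x,\mathbf u)=\sup\sum_{k\ge0}\eta^{-k}\E\{\norm{x_k}^2\},\quad |x|_l=\inf_{\mathbf u}J_l(x,\mathbf u)^{1/2},
\]
with the supremum over admissible laws. The function $J_l^{1/2}$ is jointly convex and absolutely homogeneous. Also $\norm x\le|x|_l<\infty$, because $\eta>\rho_\star$. Hence $|\cdot|_l$ is a norm.

If $|x|_l=1$, choose a plan with $J_l\le1+\norm x^2$. Any admissible law up to time $\tau$ can be continued, after each history, by a nearly worst law. Therefore $J_l\ge\norm x^2+\eta^{-\tau}\E\{|x_\tau|^2_{l_\tau}\}$, and so $\E\{|x_\tau|^2_{l_\tau}\}\le\eta^\tau$.

Choose such plans for a basis as in (F3), and extend them linearly in the initial state. The triangle inequality gives
\[
\E\{|x_\tau|^2_{l_\tau}\}\le n^2\eta^\tau|x_0|^2_{l_0}
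\]
under every admissible law. Restarting the plans every $\tau$ steps yields a rate of at most $n^{2/\tau}\eta$.

It remains to put this controller in the form \eqref{eq:ctrl}. After past clusters $\omega$ with $|\omega|<\tau$, and in current cluster $l$, the plan has state $\Xi_\omega x_0$ and input $\Upsilon_{\omega l}x_0$ for some matrices $\Xi_\omega,\Upsilon_{\omega l}$. Keep a register $\xi^\omega\in\R^n$ for each $\omega$ with $1\le|\omega|<\tau$, and set
\[
\xi^{\emptyset}=x-\sum_{1\le|\omega|<\tau}\Xi_\omega\xi^\omega,\qquad u=\sum_{|\omega|<\tau}\Upsilon_{\omega l}\xi^\omega .
\]
The update copies $\xi^\omega$ into $\xi^{\omega l}$ for $|\omega|<\tau-1$ and clears the remaining registers. By induction, at time $j\tau+t$ with $0\le t<\tau$, the vector $\xi^\omega$ equals $x_{j\tau}$ for $\omega=l_{j\tau}\cdots l_{j\tau+t-1}$ and vanishes for all other $\omega$. The controller thus executes the restarted plans, and its order is at most $nh^\tau$.

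\subsection{Proof of Theorem \ref{thm:order}}

Label the clusters $\pm1$. A law is admissible exactly when $|\E\{l_{k+1}\mid l_0,\dots,l_k\}|\le2\alpha$. For a sign vector $z$, write $z_S=\prod_{i\in S}z_i$, and let $\E_0$ denote expectation over independent uniform signs. We build the plant in (1), describe its possible outputs in (2), bound $\rho_\star$ in (3), and treat linear controllers in (4) and (5).

\textbf{(1) The plant.} Let $T=bD$, and split $\{1,\dots,T\}$ into $D$ groups of size $b$. Let $\mathcal F$ be the family of sets with at most one element in each group. Its members of size $D$ are called \emph{transversals}. Put $c=b^{-1}\E_0|z_1+\dots+z_b|$. This sum has second moment $b$ and fourth moment at most $3b^2$, so H\"older's inequality gives $cb\ge\sqrt{b/3}$.

The state consists of blocks $X^0,\dots,X^{2T-1}$ and buffers $V^1,\dots,V^T$, all in $\R^{\mathcal F}$. We identify $X^{2T}$ with $X^0$. The buffers store the previous input, that is, $V_+=u$. For large $D$,
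\[
n=3bD(b+1)^D\le b^{2D}.
\]

In cluster $l$, let $l_{t,S}=l$ if $t\in S$, and $l_{t,S}=1$ otherwise. The \emph{writing} stages are
\begin{align*}
X^1_{+,S}&=l_{1,S}\,c^DX^0_\emptyset\quad\text{for transversals }S,\\
X^t_{+,S}&=l_{t,S}\,X^{t-1}_S\qquad(2\le t\le T).
\end{align*}
The \emph{reading} stages, for $1\le t\le T$ and $S\subseteq\{t+1,\dots,T\}$, are
\begin{equation}\label{eq:read}
X^{T+t}_{+,S}=X^{T+t-1}_S+l\cdot
\begin{cases}X^{T+t-1}_{S\cup\{t\}},&S\cup\{t\}\in\mathcal F,\\ V^t_S,&\text{otherwise.}\end{cases}
\end{equation}
All unspecified entries are set to zero.

A \emph{round} follows a value $\zeta=X^0_\emptyset$ through these $2T$ stages. Let $w$ and $z$ be the sign vectors seen during writing and reading. Let $Y(w,z)$ be the value returned to $X^0_\emptyset$. Below, $X^t$ denotes the content of block $t$ when the round reaches it. After writing, $X^T_S=\zeta c^Dw_S$ for transversals, and $X^T_S=0$ for the other $S\in\mathcal F$.

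\textbf{(2) Possible outputs.} Fix $w$ and the history before the round. Under any causal controller,
\begin{equation}\label{eq:mart}
X^{T+t}_S=\E_0\{Y(w,z)z_S\mid z_1,\dots,z_t\}
\end{equation}
for $0\le t\le T$ and all $S\in\mathcal F$ contained in $\{t+1,\dots,T\}$.

This is clear for $t=T$. In stage $t$ of \eqref{eq:read} we have $l=z_t$, and the buffer was filled before $z_t$ was seen. Averaging over $z_t$ gives \eqref{eq:mart} for $S$ at stage $t-1$. Multiplying by $z_t$ before averaging gives it for $S\cup\{t\}$, whenever this set is in $\mathcal F$. Since $\mathcal F$ is closed under taking subsets, the backward induction is complete.

In particular, the Fourier coefficients of $Y(w,\cdot)$ on $\mathcal F$ are the numbers $X^T_S$. Conversely, every function $Y(w,\cdot)$ with these coefficients is produced by the causal inputs
\[
V^t_S=\E_0\{Y(w,z)z_{S\cup\{t\}}\mid z_1,\dots,z_{t-1}\},
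\]
as forward induction in \eqref{eq:read} shows.

\textbf{(3) The optimal rate.} The function
\[
Y(w,z)=\zeta\prod_{\text{groups }I}\sgn\Big(\sum_{i\in I}w_iz_i\Big)
\]
has the required coefficients, and $|Y|=|\zeta|$. A round starts at every time, but rounds in progress use different buffers at any given time. One controller can therefore produce this output in all of them, using zero inputs for the incomplete initial rounds. States and inputs are then bounded uniformly over all cluster paths, so $\rho_\star\le1$.

\textbf{(4) The rank bound.} Fix a linear controller with $m=M(n+\nu)\le n^\chi$, and put $a=\lfloor\alpha\sqrt b\,D/10\rfloor$. Then $m\le b^{2D\chi}\le4^{a+1}$. Also $m\ge n$ forces $\chi\ge1$, so $a\ge D$.

Fix the history before a round. After writing, the closed-loop state $(\sigma,x,\xi)$ is a function of $w$. For given $\sigma$ and $z$, the output is a linear function of $(x,\xi)$, even if the controller is time-varying. Hence the matrix $[Y(w,z)]$ has rank at most $m$.

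Let $\kappa^2$ be the maximum of $\E\{Y^2\}$ over the admissible laws of this round, with $\kappa\ge0$. For $S\subseteq\{1,\dots,T\}$, put $y_S=\E_0\{Yw_Sz_S\}$. These numbers are the diagonal entries of $2^{-T}[Y(w,z)]$ in the orthonormal Walsh basis. The uniform law is admissible, so (F5) gives
\begin{equation}\label{eq:l1}
\sum_S|y_S|\le\sqrt m\,\big(\E_0\{Y^2\}\big)^{1/2}\le2^{a+1}\kappa .
\end{equation}
By (2), $y_S=\zeta c^D$ for each of the $b^D$ transversals.

\textbf{(5) Biasing the transitions.} Let $\delta\in\{\pm1\}^T$ be constant on each group, and let $|s|\le2\alpha$. Draw $w$ uniformly, and then draw the $z_i$ independently with means $s\delta_iw_i$. This law is admissible and has density $\prod_i(1+s\delta_iw_iz_i)$ relative to the uniform law. Thus
\[
p_\delta(s):=\E\{Y\}=\sum_Ss^{|S|}\delta_Sy_S,\qquad|p_\delta(s)|\le\kappa .
\]

Multiply the coefficient of $s^D$ by the product of the $D$ group signs, and average over those signs. Only sets of size $D$ that meet every group an odd number of times remain, and these are the transversals. For some $\delta$, the coefficient therefore has modulus at least $|\zeta|(cb)^D\ge|\zeta|(b/3)^{D/2}$.

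By \eqref{eq:l1} and $2\alpha\le1/2$, the terms of degree above $a$ contribute at most $\kappa$ on $[-2\alpha,2\alpha]$. The truncation of $p_\delta$ to degree $a$ is thus bounded there by $2\kappa$, and it has the same coefficient of $s^D$. Now (F4) and $D!\ge(D/e)^D$ give
\[
|\zeta|\Big(\frac b3\Big)^{D/2}\le2\kappa\Big(\frac{ea}{2\alpha D}\Big)^D\le2\kappa\Big(\frac{e\sqrt b}{20}\Big)^D .
\]
Since $20/(e\sqrt3)>4$, we obtain $\kappa\ge2^D|\zeta|$.

Start with $X^{2T-1}_\emptyset=1$ and all other entries zero, so that a round with $\zeta=1$ begins at time $1$. In this round and in each one following it consecutively, use a maximizing law for the history so far. The resulting law is admissible, and $\E\{\norm{x_{1+2Tj}}^2\}\ge4^{Dj}$ for all $j$. The rate is therefore at least $4^{D/(2T)}=2^{1/b}$.

\end{document}
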